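# Playing Repeated Network Interdiction Games with Miscalibrated Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated network interdiction when the inspection probabilities of the checkpoints are known only approximately. Seizure records need not determine these probabilities, because they are confounded with an adversarial flow that is never observed. We ask how the best regret against the optimal fixed allocation depends on the calibration error, allowing factors polynomial in the numbers of checkpoints and paths. With $n$ checkpoints and relative errors of Euclidean norm at most $n^{-a}/2$, the optimal exponent of the horizon $T$ is exactly
$$\frac12+\frac1{8a+6}\qquad\text{for every }a\ge0.$$
If each probability is known only up to a constant factor, the optimal exponent is $2/3$. The upper bounds hold against adaptive attackers and use only the total seizure. The lower bounds hold against i.i.d. attackers, even with semi-bandit feedback.

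## 1 Introduction

In the repeated network interdiction game of Guo *et al.* [2017], a defender operates $k$ of $n$ checkpoints in each round while an attacker sends flow along $m$ known paths. An operated checkpoint $i$ removes a fraction $\tau_i$ of the flow reaching it. If $\tau$ is known, each allocation is a known linear function of the flow. Their algorithm SBGA rests on this linearization.

In practice $\tau$ is an estimate. Guo *et al.* test relative errors of up to 30% and observe that regret increases, but their guarantees do not cover this case. Nor can the defender simply learn $\tau$. A checkpoint that catches 30% of a flow of 0.4 leaves the same record as one that catches 60% of a flow of 0.2. *How much regret does a given calibration error cost?*

We determine the optimal exponent. If the relative errors have Euclidean norm at most $\delta$, then for every integer $j\ge0$ the defender can guarantee regret
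$$\mathrm{poly}(n,m)\cdot\tilde{\mathcal O}\big(\sqrt{n^jT}+(\delta^jT)^{2/3}\big).\tag{1}$$
The case $j=0$ requires only that each $\tau_i$ be known up to a constant factor. A lower bound of the same form shows that every exponent in $(1/2,2/3]$ is optimal at some level of calibration. In particular, no accuracy that is inverse polynomial in $n$ restores $\mathrm{poly}(n,m)\sqrt T$ regret.

The main difficulty is that errors at different checkpoints multiply along a path, which creates exponentially many unknown terms. We prove a rigidity property: unless some allocation is informative, only polynomially many of these terms can be large. Our results concern regret rather than computation. The algorithm takes exponential time, and the degree of the polynomial in (1) is large.

## 2 Related Work

For known $\tau$, SBGA has regret $\mathcal O(T^{2/3})$, and linear bandit methods give $\mathcal O(\sqrt{mkT\log n})$ against oblivious attackers [Bubeck *et al.*, 2012].

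For uncertain $\tau$, the existing guarantees are weaker than (1) in different ways. Exp3 [Auer *et al.*, 2002] pays a factor of order $n^{k/2}$. Submodular bandit algorithms avoid this factor but compete only with roughly a $1-1/e$ fraction of the optimum [Streeter and Golovin, 2008; Pasteris *et al.*, 2024]. Treating the error as misspecification leaves a term linear in $T$ [Lattimore *et al.*, 2020]. The strongest general tools are recent adversarial kernel bandit algorithms [Iwazaki, 2026; Zhang *et al.*, 2026]. Applied to the Taylor expansion of the utility in the errors, they lead to $\delta^jT$ where (1) has $(\delta^jT)^{2/3}$. The resulting exponent, $\frac12+\frac1{4a+2}$, is trivial at $a=0$. Imperfect detection has also been studied in stationary bandit models [Chen *et al.*, 2013; Grant *et al.*, 2020].

Our algorithm is an instance of exploration by optimization [Lattimore and Szepesvári, 2020]. It uses the Hellinger analysis of Foster *et al.* [2022] and, like Liu *et al.* [2025], places weights on pairs of a hidden parameter and a comparator. Bounding regret by dimension times information follows Russo and Van Roy [2016]. Our lower bound uses two familiar devices: hiding a good set behind a parity [Simchowitz *et al.*, 2016; Cesa-Bianchi and Papini, 2026], and making informative actions costly [Hao *et al.*, 2020]. The new contributions are Propositions 1 and 2, the flows that conceal miscalibration, and the resulting exponents.

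## 3 Repeated Network Interdiction with Miscalibration

There are $n\ge2$ checkpoints and a known family $\mathcal P$ of $m$ paths. We also write $p$ for the set of checkpoints on path $p$. The set $\mathcal S$ of allocations consists of all sets of *at most* $k$ checkpoints. A flow $\mathbf f\ge0$ has total amount at most one. By adding a dummy path without checkpoints, counted in $m$, we assume $\sum_pf_p=1$. Capacities only restrict the attacker, so our upper bounds ignore them. The defender's utility is
$$U^\tau(S,\mathbf f)=\sum_{p\in\mathcal P}f_p\Big(1-\prod_{i\in S\cap p}(1-\tau_i)\Big).$$

**Semi-Bandit Feedback:** In round $t$ the players simultaneously choose $S^t$ and $\mathbf f^t$. The attacker may use the entire past. The defender then observes the amount seized at each checkpoint of $S^t$.

**Calibration:** The vector $\tau$ is fixed, and the defender knows only a set $\Theta\subseteq(0,1]^n$ containing it.

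- $\Theta$ has *spread* $\Lambda$ if $\tau_i\le\Lambda\tau_i'$ for all $i$ and all $\tau,\tau'\in\Theta$.
- $\Theta$ has *radius* $\delta\in(0,1/2]$ around an estimate $\tilde\tau\in(0,1]^n$ if, for every $\tau\in\Theta$, the relative errors $e_i=1-\tau_i/\tilde\tau_i$ satisfy $\sum_ie_i^2\le\delta^2$.

The second condition implies spread 3. In the robustness experiment of Guo *et al.*, the spread is less than 2.

**Regret:** We compare with the exact optimum in hindsight:
$$R_T=\mathbb E\Big[\max_{S\in\mathcal S}\sum_{t=1}^TU^\tau(S,\mathbf f^t)-\sum_{t=1}^TU^\tau(S^t,\mathbf f^t)\Big].$$
On any one network, Exp3 eventually has a $\sqrt T$ rate, but its constant is exponential in $k$. We therefore look at bounds that scale to large networks.

**Definition 1.** *The* optimal exponent *of a class of games is the infimum of all $\beta$ with the following property: for some constant $C$, every game in the class and every horizon $T$ admit a policy with $R_T\le(nm)^CT^\beta$ for all $\tau\in\Theta$ and all attackers.*

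## 4 From Uncertain Probabilities to Low-Dimensional Structure

Let $\Theta$ have spread $\Lambda$. We write $X\lesssim Y$ if $X\le(nm)^{C_0(1+\log\Lambda)}Y$ for an absolute constant $C_0$. For a vector indexed by checkpoints, a set subscript denotes a product, as in $\tau_J=\prod_{i\in J}\tau_i$. A *downset* is a family closed under taking subsets.

A *prior* is a finitely supported random triple $(\mathbf f,\tau,S^*)$ with $\tau\in\Theta$ and $S^*\in\mathcal S$. Let $\|X\|=(\mathbb EX^2)^{1/2}$. For each fixed $S$ put $v(S)=U^\tau(S,\mathbf f)-\mathbb E\,U^\tau(S,\mathbf f)$, and define
$$G=\mathbb E[v(S^*)],\qquad I=\sum_S\Pr(S^*=S)\|v(S)\|^2,\qquad\varepsilon=\max_{S\in\mathcal S}\|v(S)\|.$$
Thus $G$ is the regret of playing an independent copy of $S^*$, and $I$ measures the information gained by doing so. The most informative allocation yields $\varepsilon^2$.

Let $(\mathbf f',\tau')$ be an independent copy of $(\mathbf f,\tau)$. Put $d=\tau'-\tau$ and $F_J=\sum_{p\supseteq J}f_p$. Confounding allows $d$ to be large even when $\varepsilon=0$. Our first proposition shows that few of its products can matter.

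**Proposition 1 (Rigidity).** *There is $K_1\lesssim1$ such that, for every prior, the number of sets $J\in\mathcal S$ with $\|F_Jd_J\|>K_1\varepsilon$ is $\lesssim1$.*

*Proof.* Put $M_R=\tau_RF_R$ and $\bar M_R=\mathbb EM_R$. Primes denote the same quantities for the independent copy. Inclusion–exclusion gives $M_R=\sum_{S\subseteq R}(-1)^{|S|}(1-U^\tau(S,\mathbf f))$, so
$$\|M_R-\bar M_R\|\le2^{|R|}\varepsilon\qquad(R\in\mathcal S).\tag{2}$$
Let $\underline\tau_i=\inf_{\tau\in\Theta}\tau_i$ and $\psi_i=\underline\tau_i^2/\tau_i\in(0,1]$. Define
$$s_J=\bar M_J\prod_{i\in J}(\psi_i-\psi_i').$$
Since $\Lambda^{-2}|d_i|\le|\psi_i-\psi_i'|\le|d_i|$,
$$|s_J|\le\bar M_J|d_J|\le\Lambda^{2|J|}|s_J|.\tag{3}$$
Moreover, $|s_J|$ is pointwise nonincreasing as $J$ grows.

Set $D=16m^4$. Call $J\in\mathcal S$ *heavy* if $\|s_J\|>16D^4\varepsilon$, and *light* otherwise. The heavy sets form a downset. We first show that fewer than $D$ of them have size at most $k/2$.

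Suppose not, and take a downset $\mathcal D$ of exactly $D$ such sets. Each $J\in\mathcal D$ has $2^{|J|}\le D$. Let $\zeta$ be the maximum of $|M_R-\bar M_R|+|M_R'-\bar M_R|$ over all unions $R$ of two members of $\mathcal D$. There are at most $D^2$ such unions, all in $\mathcal S$, so (2) gives $\|\zeta\|\le2D^3\varepsilon$.

*Step 1: at each outcome, at most $m^2$ sets $J\in\mathcal D$ have $|s_J|>2D\zeta$.*

Fix an outcome and call these sets *active*. They form a downset. Let $A=\{i:d_i\ge0\}$. We show that at most $m$ active sets lie inside $A$. By symmetry the same holds for the complement of $A$, and the claim follows by splitting each active set in two.

If this fails, take a downset $\mathcal E$ of $m+1$ active subsets of $A$. There is a polynomial $\varphi(y)=\sum_{R\in\mathcal E}c_Ry_R$ with $\max_R|c_R|=1$ that vanishes at the $m$ points $y^p=(\tau_i'\mathbf 1[i\in p])_{i\in A}$.

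Consider an auxiliary experiment, with expectation $\mathsf E$. Draw a path $p$ from $\mathbf f$. Independently for $i\in A\cap p$, let $Y_i=\tau_i'$ with probability $\tau_i/\tau_i'$ and $Y_i=0$ otherwise. Put $Y_i=0$ for $i\in A\setminus p$. For $R,Q\in\mathcal E$,
$$\mathsf E[Y_RY_Q]=\tau'_{R\cap Q}M_{R\cup Q},\qquad\sum_pf_p'\,y^p_Ry^p_Q=\tau'_{R\cap Q}M'_{R\cup Q}.$$
Since $\sum_pf_p'\varphi(y^p)^2=0$, we obtain $\mathsf E\varphi(Y)^2\le(m+1)^2\zeta$.

For a lower bound, choose $J$ with $|c_J|=1$ and condition on a path $p\supseteq J$. The variables $Y_i$, $i\in A\cap p$, are independent with means $\tau_i$ and variances $\tau_id_i$. Set the other variables of $\varphi$ to zero and re-expand it as
$$\sum_{R\in\mathcal E,\ R\subseteq p}b_R\prod_{i\in R}(y_i-\tau_i).$$
Comparing coefficients of $y_J$ gives $\sum_{R\supseteq J}|b_R|\ge1$, so some $R\supseteq J$ has $|b_R|\ge1/(m+1)$. By orthogonality, $\mathsf E[\varphi(Y)^2\mid p]=\sum_Rb_R^2\tau_Rd_R$.

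Let $Q$ minimize $\tau_Qd_Q$ among the members of $\mathcal E$ containing $J$. Then
$$\mathsf E\varphi(Y)^2\ge\frac{F_J\tau_Qd_Q}{(m+1)^2}\ge\frac{M_Qd_Q}{(m+1)^2}.$$
By (3), $|s_Q|\le M_Qd_Q+\zeta\le((m+1)^4+1)\zeta\le2D\zeta$. This is impossible because $Q$ is active.

*Step 2: the variables $s_J$ lie near a space of dimension at most $m^2$.*

Let $V$ be the span of the random variables $f_p$. Then $V\otimes V$, the span of the products $f_pf'_{p'}$, has dimension at most $m^2$. The choice of $\psi$ ensures that $M_R\psi_R=\underline\tau_R^2F_R\in V$. For $R\subseteq J\in\mathcal D$, (2) therefore gives
$$\bar M_J\operatorname{dist}(\psi_R,V)\le\bar M_R\operatorname{dist}(\psi_R,V)\le\|(\bar M_R-M_R)\psi_R\|\le D\varepsilon.$$
By independence and $\|\psi_R\|\le1$,
$$\operatorname{dist}(\psi_R\psi'_Q,V\otimes V)\le\operatorname{dist}(\psi_R,V)+\operatorname{dist}(\psi_Q,V).$$
Expanding $s_J$ into at most $D$ terms $\pm\bar M_J\psi_R\psi'_{J\setminus R}$ yields $\operatorname{dist}(s_J,V\otimes V)\le2D^2\varepsilon$.

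*Step 3: Steps 1 and 2 are incompatible.*

For $J\in\mathcal D$ let $\hat s_J=s_J\mathbf 1[J\text{ is active}]$. Then $\|s_J-\hat s_J\|\le4D^4\varepsilon$. Hence $\hat s_J$ has norm greater than $12D^4\varepsilon$ and lies within $6D^4\varepsilon$ of $V\otimes V$. The projection of $x_J=\hat s_J/\|\hat s_J\|$ onto $V\otimes V$ thus has squared norm at least $3/4$.

At most $m^2$ of the $x_J$ are nonzero at any outcome. Cauchy–Schwarz gives $\|\sum_J\alpha_Jx_J\|^2\le m^2\sum_J\alpha_J^2$ for all real $\alpha_J$. By duality, $\sum_J\langle x_J,w\rangle^2\le m^2\|w\|^2$ for every $w$. Summing over an orthonormal basis of $V\otimes V$ gives $3D/4\le m^4$, a contradiction.

*Step 4: sets of any size.*

Every heavy set is the union of two heavy sets of size at most $k/2$ and at most one further element. So there are at most $(n+1)D^2$ heavy sets, and every minimal light set has size at most $\ell=2\log_2D+2$.

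For a minimal light set $J$, the inequality $|d_i|\le\Lambda\tau_i$, together with (2) and (3), gives
$$\|F_Jd_J^2\|\le\Lambda^\ell\|M_Jd_J\|\le K_1\varepsilon,\qquad K_1:=\Lambda^{3\ell}(16D^4+2^\ell)\lesssim1.$$
By monotonicity, $\|F_Jd_J^2\|\le K_1\varepsilon$ for every light set. If $J$ contains disjoint light sets $J_1$ and $J_2$, then
$$F_J|d_J|\le\tfrac12\big(F_{J_1}d_{J_1}^2+F_{J_2}d_{J_2}^2\big),$$
so $\|F_Jd_J\|\le K_1\varepsilon$. Any other $J\in\mathcal S$ is heavy, or becomes heavy when a minimal light subset is removed. It is therefore the union of two heavy sets and at most one element. There are at most $(n+1)^3D^4$ such sets. □

Rigidity splits the utility into a low-dimensional part and a remainder of size $\lesssim\varepsilon$. Only the remainder needs to be expanded in the calibration errors.

**Proposition 2.** *There is $K\lesssim1$ such that every prior satisfies*
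$$G\le K\big(\sqrt{n^jI}+\delta^j\varepsilon\big)\tag{4}$$
*for $j=0$, where $\delta^0=1$. If $\Theta$ has radius $\delta$, then (4) holds for every integer $j\ge0$.*

*Proof.* Let $\mathcal X$ consist of $\emptyset$ and the sets counted in Proposition 1. It is a downset. Let
$$\mathcal B=\{J\in\mathcal S\setminus\mathcal X:J\setminus\{\max J\}\in\mathcal X\}.$$
Then $|\mathcal B|\le n|\mathcal X|\lesssim1$. By averaging, fix a value of $\tau'$ for which $\sum_{J\in\mathcal B}\|F_Jd_J\|^2\lesssim\varepsilon^2$. From now on $\tau'$ is deterministic.

For $Q=S\cap p$, expand $\prod_{i\in Q}((1-\tau_i')+d_i)$ over subsets of $Q$. Group the subsets outside $\mathcal X$ by their shortest initial segment outside $\mathcal X$. This gives
$$\prod_{i\in Q}(1-\tau_i)=\sum_{\substack{J\in\mathcal X\\J\subseteq Q}}d_J\prod_{i\in Q\setminus J}(1-\tau_i')+\sum_{\substack{J\in\mathcal B\\J\subseteq Q}}d_J\prod_{\substack{i\in Q\setminus J\\i<\max J}}(1-\tau_i')\prod_{\substack{i\in Q\\i>\max J}}(1-\tau_i).$$
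Let $W_0=\operatorname{span}\{f_pd_J:p\in\mathcal P,\ J\in\mathcal X\}$, which contains the constants. For $\alpha=(p,J)$ with $J\in\mathcal B$ and $J\subseteq p$, put $X_\alpha=f_pd_J$. Then
$$v(S)=w_S+\sum_\alpha c_{S,\alpha}X_\alpha\prod_{i\in Q(S,\alpha)}(1-\tau_i),\tag{5}$$
where $w_S\in W_0$, and the coefficients $c_{S,\alpha}\in[-1,1]$ and sets $Q(S,\alpha)$ are deterministic. Both $\dim W_0$ and the number of indices $\alpha$ are $\lesssim1$. Since $\sum_{p\supseteq J}f_p^2\le F_J^2$, we also have $\sum_\alpha\|X_\alpha\|^2\lesssim\varepsilon^2$.

We use the following fact. If random variables $h_S$ all lie in a space $W$, then
$$\mathbb E[h_{S^*}]\le\Big(\dim W\cdot\sum_S\Pr(S^*=S)\|h_S\|^2\Big)^{1/2}.\tag{6}$$
Indeed, for an orthonormal basis $(\phi_l)$ of $W$ we have $|h_S|\le\|h_S\|(\sum_l\phi_l^2)^{1/2}$ pointwise, and Cauchy–Schwarz applies.

*Case $j=0$.* The sum in (5) is bounded in absolute value by $\sum_\alpha|X_\alpha|$. This bound does not depend on $S$ and has norm $\lesssim\varepsilon$. Hence $\|w_S\|\lesssim\varepsilon$, and (6) gives $G\lesssim\varepsilon$.

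*Case $j\ge1$.* Since $1-\tau_i=(1-\tilde\tau_i)+\tilde\tau_ie_i$, each product in (5) is a deterministic convex combination of the monomials $e_R$. Let
$$W=W_0+\operatorname{span}\{X_\alpha e_R:|R|<j\},\qquad\Xi=(X_\alpha e_R)_{\alpha,\,|R|\ge j}.$$
Then $\dim W\lesssim n^j$. Moreover $v(S)\in W+\lambda_S\cdot\Xi$ for a deterministic vector $\lambda_S$ of Euclidean length $\lesssim1$. Because $\sum_{|R|\ge j}e_R^2\le\sum_{l\ge j}\delta^{2l}\le2\delta^{2j}$, we have $\mathbb E|\Xi|^2\lesssim\delta^{2j}\varepsilon^2$.

Let $\Pi$ be the orthogonal projection onto $W$, applied coordinatewise to $\Xi$. Then
$$v(S)=\Pi v(S)+\lambda_S\cdot(\Xi-\Pi\Xi).$$
By (6), the first term contributes $\lesssim\sqrt{n^jI}$ to $G$. The second contributes at most $\max_S|\lambda_S|\,(\mathbb E|\Xi|^2)^{1/2}\lesssim\delta^j\varepsilon$. □

## 5 The Defender's Algorithm

The algorithm does not estimate $\tau$. It keeps weights on hypotheses, each consisting of a calibration and a comparator, and it optimizes its sampling and update rules together.

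**Hypotheses:** Partition $(0,1]^n$ into cubes of side $1/(nT^2)$. Let $\Theta_0$ contain one point of $\Theta$ from each cube that meets $\Theta$. Put $Z=\Theta_0\times\mathcal S$, so that $\ln|Z|\le n\ln(2nT^2)$.

**Plans:** A *plan* consists of a distribution $\sigma$ on $\mathcal S$ and distributions $\rho(\cdot\mid S,y)$ on $Z$ for $S\in\mathcal S$ and $y\in\{0,1\}$, all strictly positive. For a distribution $q$ on $Z$ and a hypothesis $z=(\tau,S^*)$, define
$$\Gamma_q(z,\mathbf f)=\eta\big(U^\tau(S^*,\mathbf f)-\mathbb E\,U^\tau(S,\mathbf f)\big)+\mathbb E\sqrt{\frac{q(z)}{\rho(z\mid S,y)}}.$$
Here $S\sim\sigma$, and $y$ is a bit with mean $U^\tau(S,\mathbf f)$. The parameters are $\eta>0$, $\gamma\in(0,1/2]$, and an integer $j$ for which (4) holds. Put
$$\Delta=\gamma+\eta K^2(n^j+\delta^{2j}/\gamma).$$

> **Algorithm 1.** Let $q^1$ be uniform on $Z$. For $t=1,\dots,T$:
> 1. Find a plan $(\sigma^t,\rho^t)$ with $\Gamma_{q^t}(z,\mathbf f)\le1+2\eta\Delta$ for all $z$ and $\mathbf f$.
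> 2. Play $S^t\sim\sigma^t$.
> 3. Draw a bit $y^t$ whose mean is the total amount seized.
> 4. Set $q^{t+1}=\rho^t(\cdot\mid S^t,y^t)$.

**Proposition 3.** *The plan required in step 1 always exists.*

*Proof.* Since $\Gamma_q$ is affine in $\mathbf f$, it suffices to consider unit flows on single paths. In the variables $\sigma(S)$ and $\sigma(S)\rho(z\mid S,y)$, the plans form a convex set. The function $\Gamma_q$ is convex on this set, because $x_1^{3/2}x_2^{-1/2}$ is convex.

For finitely many convex functions on a convex set, the infimum of their maximum equals the largest infimum of a mixture of them [Fan *et al.*, 1957]. It therefore suffices to show that every mixture over pairs $(z,p)$ has infimum at most $1+\eta\Delta$.

Let $\omega$ be the law of $z$ in the mixture. Replacing the flow by its conditional mean given $z$ leaves the mixed function unchanged and defines a prior. Let $\sigma$ follow the law of $S^*$ with probability $1-\gamma$, and otherwise play a maximizer of $\|v(S)\|$. Let $\rho$ be the posterior of $z$. Mixing slightly with uniform distributions makes this plan positive at arbitrarily small cost.

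The first term of $\Gamma_q$ averages to at most $\eta(G+\gamma)$. For fixed $S$, the second averages to
$$\sum_z\sqrt{q(z)\omega(z)}\,B_z,\qquad B_z=\sum_y\sqrt{\Pr(y)\Pr(y\mid z)}.$$
The standard bound of total variation by Hellinger affinity gives $B_z^2\le1-(\Pr(y=1\mid z)-\Pr(y=1))^2$. By Cauchy–Schwarz, the sum is at most $(1-\|v(S)\|^2)^{1/2}\le1-\|v(S)\|^2/2$. Using (4), the mixed function is thus at most
$$1+\eta\gamma+\Big(\eta K\sqrt{n^jI}-\frac I4\Big)+\Big(\eta K\delta^j\varepsilon-\frac{\gamma\varepsilon^2}2\Big)\le1+\eta\Delta.\qquad\square$$

## 6 Theoretical Analysis

We begin with the guarantee for Algorithm 1, which is proved in Appendix A.

**Theorem 1.** *If $\Theta$ has spread $\Lambda$, Algorithm 1 can be tuned so that, against every adaptive attacker,*
$$R_T\le(nm)^{\mathcal O(1+\log\Lambda)}\,T^{2/3}\ln(2T).$$
*If $\Theta$ has radius $\delta$, then for every integer $j\ge0$ it can be tuned so that*
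$$R_T\le(nm)^{\mathcal O(1)}\big(\sqrt{n^jT}+(\delta^jT)^{2/3}\big)\ln(2T).$$
*The implied constants are absolute.*

The next theorem, proved in Appendix B, shows that this tradeoff is unavoidable.

**Theorem 2.** *Let $r\ge1$ and $N\ge4$ be integers, let $0<\theta\le1/2$, and put $g=(\theta/2)^r$. There is a series-parallel network with $n=2rN+1$, $k=2r+1$, $m\le n^2+2^r$ and $\tilde\tau_i=1/2$ for which the following holds.*

*Suppose $\Theta$ contains every $\tau$ with at most $2r$ nonzero relative errors, each of size at most $\theta$. Then for every $T\ge1/g$ and every policy with semi-bandit feedback, some $\tau\in\Theta$ and some i.i.d. attacker force*
$$R_T\ge\frac{\min\{\sqrt{N^rT},\ (gT)^{2/3}\}}{4320\,n^2\sqrt{k\ln(32nT^2)}}.$$

Together these give the main result.

**Theorem 3.** *(i) Fix $a\ge0$. For games in which $\Theta$ consists of all $\tau$ within radius $n^{-a}/2$ of an estimate, the optimal exponent is*
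$$\beta(a)=\frac{2a+2}{4a+3}=\frac12+\frac1{8a+6}.$$
*(ii) Fix $\Lambda>1$. For games with spread $\Lambda$, the optimal exponent is $2/3$.*

*Proof.* For the upper bound in (i), put $X=T^{1/(4a+3)}$ and $j=\lceil\log_nX\rceil$. Then $n^j\le nX$ and $\delta^j\le X^{-a}$. Since $\sqrt{XT}=(X^{-a}T)^{2/3}=T^{\beta(a)}$, Theorem 1 gives $R_T\le(nm)^{\mathcal O(1)}T^{\beta(a)}\ln(2T)$.

For the lower bound, fix $r$ and let $N\to\infty$ in Theorem 2, with
$$\theta=\frac{n^{-a}}{2\sqrt{2r}},\qquad T=\lceil n^{r(4a+3)}\rceil.$$
Both terms in the minimum have order $n^{r(2a+2)}$, which is the order of $T^{\beta(a)}$. So for large $N$ we have $R_T\ge T^{\beta(a)}/n^3$ and $m\le2n^2$. A bound $(nm)^CT^\beta$ with $\beta<\beta(a)$ therefore fails once $r(4a+3)(\beta(a)-\beta)>3C+3$.

For (ii), the upper bound is the first part of Theorem 1. The lower bound is the same argument with $a=0$ and a constant $\theta\le1/2$ satisfying $(1+\theta)/(1-\theta)\le\Lambda$. □

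## 7 Conclusions

A defender who knows the inspection probabilities only up to a constant factor can still compete with the exact best allocation after polynomially many rounds. This holds even when the probabilities cannot be identified. Better calibration lowers the optimal exponent continuously from $2/3$ toward $1/2$.

Three questions remain open. First, we do not settle the case in which nothing at all is known about $\tau$. Second, if each relative error is separately bounded by $n^{-a}/2$, our results place the exponent only between $\beta(a)$ and $\beta(\max\{0,a-\frac12\})$. Third, we do not know whether our rates can be attained efficiently given an offline optimization oracle.

## A Proof of Theorem 1

We may assume $\tau\in\Theta_0$. Indeed, replacing $\tau$ by the representative of its cube changes every utility by at most $T^{-2}$. The two versions of the bits $y^1,\dots,y^T$ can then be coupled to agree with probability at least $1-1/T$. The algorithm uses nothing else, so the regret changes by $\mathcal O(1)$.

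Fix $S^*\in\mathcal S$, let $z=(\tau,S^*)$, and put
$$r_t(S^*)=U^\tau(S^*,\mathbf f^t)-\sum_S\sigma^t(S)U^\tau(S,\mathbf f^t).$$
Conditional on the past and on $\mathbf f^t$, step 1 of the algorithm guarantees
$$\mathbb E\sqrt{q^t(z)/q^{t+1}(z)}\le1+\eta(2\Delta-r_t(S^*))\le e^{\eta(2\Delta-r_t(S^*))}.$$
Iterating over the rounds gives
$$\mathbb E\Big[e^{\eta\sum_t(r_t(S^*)-2\Delta)}\sqrt{q^1(z)/q^{T+1}(z)}\Big]\le1.$$
The square root is at least $|Z|^{-1/2}$. Summing over $S^*$ and applying Jensen's inequality yields
$$R_T=\mathbb E\max_{S^*}\sum_tr_t(S^*)\le2\Delta T+\frac{3\ln|Z|}{2\eta}.$$
Choose $\gamma=\frac12(\delta^{2j}/T)^{1/3}$ and $\eta=\big(T(n^j+\delta^{2j}/\gamma)\big)^{-1/2}$. Then
$$R_T\le(\delta^jT)^{2/3}+\Big(2K^2+\tfrac32\ln|Z|\Big)\sqrt{n^jT+2(\delta^jT)^{4/3}}.$$
Taking $j=0$ proves the first claim. Taking $\Lambda=3$ proves the second. □

## B Proof of Theorem 2

**The network.** Connect $n$ stages in series. Each has two parallel edges of capacity one, one of which carries a checkpoint. Every set of checkpoints then defines a path.

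The checkpoints form consecutive *levels* $1,\dots,r$, followed by a single *hub* at level $r+1$. Write $l(i)$ for the level of checkpoint $i$. Each of the first $r$ levels has $N$ *teams*, and each team has one checkpoint of type A and one of type B. Two checkpoints *conflict*, written $i\sim i'$, if they belong to different teams in the same level. The candidate paths are:

- every singleton $\{i\}$;
- every conflicting pair $\{i,i'\}$;
- for each $x\in\{\mathrm A,\mathrm B\}^r$, a *long path* that visits all checkpoints of type $x_l$ in each level $l\le r$, and visits the hub exactly when $x$ has an even number of B's.

An allocation is *full* if it consists of the hub and one team from each other level. Full allocations $S_w$ are indexed by $w\in[N]^r$. Every other allocation has fewer than $k$ checkpoints or contains a conflict.

**The instances.** In instance 0, all $\tau_i$ equal $1/2$. In instance $w$, the teams of $S_w$ instead have $\tau_{\mathrm A}=(1-\theta)/2$ and $\tau_{\mathrm B}=(1+\theta)/2$. Let $\Phi\ge1$ be the minimum in the theorem, and set
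$$b=\frac1{40n^2},\qquad L=\ln(32nT^2),\qquad\kappa=\frac{b\,\Phi}{9gT\sqrt{kL}}\le\frac b2.$$
In each round, draw independent variables $\xi_i\sim\mathcal N(0,b^2/(2L))$ and clip them to $[-b,b]$. The attacker sends $\kappa2^{-r}$ along each long path, and
$$f_{\{i,i'\}}=\frac b{\tau_i\tau_{i'}},\qquad f_{\{i\}}=\frac1{\tau_i}\Big(6nb+\xi_i-\sum_{i'\sim i}\frac b{\tau_{i'}}-\kappa\tau_i2^{-l(i)}\Big).$$
Since $\tau_i\ge1/4$, these amounts are nonnegative and total at most $28n^2b+8n^2b+b\le1$.

**The feedback.** Let $c_i(S)$ count the checkpoints of $S$ that precede $i$ and conflict with it. Direct substitution shows that the seizure at $i\in S$ is
$$6nb+\xi_i-b\,c_i(S)+h_i(S),\tag{7}$$
where $h_i(S)$ is the seizure at $i$ from long paths minus $\kappa\tau_i2^{-l(i)}$. Only $h_i$ depends on the instance. We always have $|h_i(S)|\le\kappa$ and $\sum_{i\in S}h_i(S)\le\kappa$.

Suppose $S$ is full. Every team has $\tau_{\mathrm A}+\tau_{\mathrm B}=1$, so the long-path flow reaching an operated checkpoint at level $l\le r$ is $\kappa2^{-l}$. The long-path flow reaching the hub is
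$$\frac\kappa2\Big(2^{-r}+\prod_{\text{teams of }S}\frac{\tau_{\mathrm B}-\tau_{\mathrm A}}2\Big).$$
Hence all $h_i(S)$ vanish, with one exception: in instance $w$, $h_{\mathrm{hub}}(S_w)=\kappa g/4$.

By (7), each non-full allocation is worse than each full allocation by at least $b/2$ in expectation. In instance $w$, every allocation other than $S_w$ loses at least $\kappa g/4$ against $S_w$.

**The regret.** If the policy plays non-full allocations at least $\Phi$ times in expectation in instance 0, its regret there is at least $b\Phi/2$, and we are done. Assume otherwise.

Let $P_0$ and $P_w$ be the laws of the interaction when the feedback is (7) with unclipped noise, extending the policy arbitrarily to such feedback. Clipping occurs with probability at most $2nTe^{-L}=1/(16T)$, so it changes any expected number of plays by at most $1/16$. In particular, the expected number of non-full plays under $P_0$ is at most $2\Phi$.

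Averaged over uniform $w$, the expected number of plays of $S_w$ under $P_0$ is at most $T/N^r$. The chain rule for relative entropy therefore gives
$$\mathbb E_w\,\mathrm{KL}(P_0\|P_w)\le\frac L{b^2}\Big(2\Phi\cdot4k\kappa^2+\frac T{N^r}\cdot\frac{\kappa^2g^2}{16}\Big)\le\frac{8\Phi^3}{81(gT)^2}+\frac{\Phi^2}{81N^rT}\le\frac19.$$
By Pinsker's inequality, the average total variation distance between $P_0$ and $P_w$ is at most $1/4$. Thus in some instance $w$, the expected number of plays of $S_w$ in the actual game is at most
$$T/N^r+T/4+1/16\le2T/3.$$
The regret in that instance is at least $\kappa gT/12=b\Phi/(108\sqrt{kL})$, which is the claimed bound. □
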